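# The numbers of leaders for which a two-period Stackelberg mean field game has an equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fix a Stackelberg mean field game and ask for which numbers $K$ of leaders it has an exact equilibrium. We consider two-period games in which identical leaders commit once to mixed actions and the followers' mean field responds uniquely. For data that are semialgebraic over $\mathbb Q$, we determine all possible answers. For a given rational initial mean field, they are the bounded Diophantine sets that contain 1. For solvability of the master equation at every initial mean field, they are the bounded universal-existential sets that contain 1. In particular, there is a game whose master equation is solvable with $K\ge2$ leaders if and only if $K$ is prime. For almost every smooth game, existence is decided by a rotation of a torus outside a set of $K$ of density zero. If the leaders do not congest one another directly, a smooth nondegenerate game has an equilibrium either for all large $K$ or for only finitely many.

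## I. Introduction

Platforms and retailers announce policies to a large market, which then adjusts to all the announcements together. The number of such firms is rarely fixed. A modeler would therefore like to know whether an equilibrium that exists for ten firms also exists for eleven, or at least for every sufficiently large number.

Mean field games [1], [2] describe the market, and commitment to mixed strategies [3] describes the firms. Vasal [4], extending the single-leader model of [5], combined the two in the Stackelberg mean field equilibrium with multiple leaders (SMFE-ML). That paper gives a backward recursion, or master equation, for finitely many leaders, and another for infinitely many. Both are stated under the proviso that a fixed-point equation has a solution.

In this paper, we ask how that proviso depends on the number of leaders. We call the set of $K$ for which it holds the *spectrum* of the game, after the analogous notion for logical sentences [6]. We work in a two-period subclass of the model of [4], with identical leaders who move once and a unique mean field response. We prove the following.

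1. For semialgebraic data over $\mathbb Q$, the equilibrium spectra and the master equation spectra are exactly the sets containing 1 in the classes $E_1$ and $U_2$ of bounded arithmetic (Theorem 1).
2. For almost every smooth game, the spectrum is quasi-periodic up to a set of density zero (Theorem 2). Its density can be any number in $[0,1]$, already with three actions and affine payoffs (Theorem 4).
3. For smooth nondegenerate games without direct congestion among leaders, the spectrum is finite or cofinite (Theorem 3). If leaders interact only through the followers, it is cofinite exactly when there is a regular evolutionarily stable state.

Earlier work on multiple leaders gives sufficient conditions for existence [7]–[9] and examples of nonexistence [10]. The closest result to Theorem 1 is that of Ryan, Jiang and Leyton-Brown [11]: existence of a pure equilibrium in symmetric games with boundedly many actions is NP-complete when payoffs are given by circuits. Here the game is fixed, only $K$ varies, and we characterize the resulting sets exactly. Carmona and Podczeck [12] prove generic existence of pure equilibria for all large populations in a different anonymous model. Theorems 2 and 4 show that the corresponding statement fails for identical leaders, and identify what replaces it. The idea behind Theorem 3, that a second-order condition survives when market power vanishes, goes back to the downward sloping demand condition of Novshek and Sonnenschein [13].

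Sections II and III give the model and definitions. Section IV states the characterization, Sections V–VII treat smooth games, and Section VIII concludes. The longer proofs are in the appendices.

### A. Notation

We write $\mathcal P(X)$ for the probability vectors on a finite set $X$. The leaders' action set $A$ has $n$ elements, and $\Delta=\mathcal P(A)$ has vertices $e_a$. For $I\subseteq A$, $H_I$ is the space of vectors supported in $I$ with coordinate sum zero, and $\Pi_I$ is the orthogonal projection onto it. For a matrix $B$, we put $B_I=\Pi_IB|_{H_I}$, $B[h]=\langle h,Bh\rangle$ and $\operatorname{sym}B=(B+B^\top)/2$.

A set or map is $\mathbb Q$-semialgebraic if it is described by a Boolean combination of polynomial inequalities with rational coefficients. We write $[K]_0=\{0,\dots,K\}$. Density means natural density.

## II. Model

There are two periods, $K$ leaders, a continuum of minor followers, and no major followers. Type and action sets are finite, and rewards are undiscounted. All decisions are taken in period 1.

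The leaders have a common, known initial type. Leader $i$ commits to a prescription $p_i\in\Delta$ and independently draws $a^i\sim p_i$, which becomes her type in period 2. Her total reward is
$$\frac1K\sum_{j\ne i}D(a^i,a^j)+R^l(z_2,a^i),$$
where $D$ is a matrix and $z_t\in\mathcal P(X)$ is the distribution of follower types in period $t$.

A follower of type $x_1$ knows the prescriptions, takes an action $b$, and moves to $x_2\sim Q^f(\cdot\mid z_1,x_1,b)$. Her total reward is
$$\frac1K\sum_i r^f(z_1,x_1,b,a^i)+R^f(z_2,x_2).$$

The data $D,R^l,Q^f,r^f,R^f$ are continuous in the mean field and **do not depend on $K$**. The game is *algebraic* if they are $\mathbb Q$-semialgebraic.

The followers' problem depends on the prescriptions only through their mean $m=\frac1K\sum_ip_i$. It has an equilibrium by Kakutani's theorem. We assume throughout that all its equilibria produce the same mean field $z_2=\Phi(z_1,m)$. The map $\Phi$ has a closed graph, so it is continuous.

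## III. Preliminaries

### A. Equilibrium and the master equation

Define
$$F_a(z_1,m)=R^l(\Phi(z_1,m),a),\qquad G=F+Dm,\qquad C=-\operatorname{sym}D .$$
Once the followers have responded, leader $i$ expects
$$U_i=\langle p_i,G(z_1,m)\rangle+\frac1K\,C[p_i].\tag{1}$$

The period-2 step of the recursion in [4] is trivial here. The period-1 step requires each $p_i$ to maximize (1), taking account of its effect on $m$.

**Definition 1.** An *equilibrium (SMFE-ML) at $z_1$* is a profile in $\Delta^K$ at which no leader can increase (1) by changing her prescription. Let $\operatorname{Spec}(z_1)$ be the set of $K\ge1$ for which one exists. The master equation asks for a solution at every mean field, so its spectrum is
$$\operatorname{Spec}_{\rm ME}=\bigcap_{z_1}\operatorname{Spec}(z_1).$$

As in [4], prescriptions are mixed actions, and there are no further lotteries over prescriptions. A single leader maximizes a continuous function, so every spectrum contains 1.

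The next lemma shows that the followers can generate any $F$.

**Lemma 1.** Let $\Theta$ be a nonempty finite set, $\tilde F:\mathbb R^\Theta\times\mathbb R^n\to\mathbb R^n$ a continuous map, and $D$ a matrix. There is a game with this $D$ and with $F(z_1,m)=\tilde F(\zeta(z_1),m)$, where $\zeta:\mathcal P(X)\to\mathcal P(\Theta)$ is linear and onto. The game is algebraic if $\tilde F$ is $\mathbb Q$-semialgebraic and $D$ is rational.

*Proof.* Let $X=\Theta\sqcup A$, and let $\tau:X\to\Theta$ be onto. A follower of type $x$ chooses $b\in A$ and moves to $b$ or to $\tau(x)$ with equal probabilities. Put $r^f=\mathbb 1\{b=a^i\}$ and $R^f(z,x)=-4z(x)$.

If the followers' actions have distribution $y$, then $z_2=(\zeta/2,y/2)$, where $\zeta$ is the image of $z_1$ under $\tau$. Action $b$ earns $m_b-y_b$ plus a term independent of $b$. If $y\ne m$, this difference is negative for some used action and positive for another action. Hence $y=m$ in equilibrium. Take $R^l(z,a)=\tilde F_a(2z|_\Theta,2z|_A)$. ∎

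### B. Two classes of sets of integers

A set of positive integers belongs to $E_1$, respectively $U_2$, if it has the form
$$\{K:\exists x\in[K]_0^r,\ P(K,x)=0\},$$
respectively
$$\{K:\forall y\in[K]_0^s\ \exists x\in[K]_0^r,\ P(K,y,x)=0\},\tag{2}$$
for an integer polynomial $P$. These are levels of the bounded arithmetic hierarchy [14].

The classes do not change if "$P=0$" is replaced by any Boolean combination of polynomial inequalities. Indeed, an integer polynomial $R$ satisfies $|R|<(K+1)^e$ on the relevant range for some fixed $e$. Thus $R\ge0$ if and only if $R=\sum_{j<e}d_j(K+1)^j$ for some $d_j\in[K]_0$. Strict inequality is $R-1\ge0$, and equations are combined by products and sums of squares.

## IV. Characterization of the spectra

**Theorem 1.** Let $S$ be a set of positive integers.

(a) $S=\operatorname{Spec}(z_1)$ for some algebraic game and rational $z_1$ if and only if $1\in S$ and $S\in E_1$.

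(b) $S=\operatorname{Spec}_{\rm ME}$ for some algebraic game if and only if $1\in S$ and $S\in U_2$.

*Proof.* The proof has two parts. Part 1 constructs a game from a polynomial $P$. In case (a) the construction is effective and has polynomial data. Part 2 treats an arbitrary algebraic game. It shows that if an equilibrium exists, then one exists with a number of distinct prescriptions bounded independently of $K$. Their multiplicities become the integer variables in (2). The two parts are in Appendices A and B. ∎

**Corollary 1.**

(i) There is an algebraic game whose master equation is solvable with $K\ge2$ leaders if and only if $K$ is prime.

(ii) No algorithm decides whether a given algebraic game has an equilibrium at a given rational $z_1$ for all large $K$.

(iii) For a fixed algebraic game and rational $z_1$, deciding whether $K\in\operatorname{Spec}(z_1)$, with $K$ in binary, is in NP. For some fixed game it is NP-complete.

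*Proof.* For (i), use the condition that $(y_1+2)(y_2+2)\ne K$ for all $y\in[K]_0^2$.

For (ii), the set $\{1\}\cup\{K:\exists x\in[K]_0^r,\ P(x)=0\}$ is cofinite exactly when $P$ has a zero in the nonnegative integers. This is undecidable [15].

For (iii), the vector $x$ is a certificate. Solvability of $c_1x^2+c_2y=c_3$ in natural numbers is NP-complete [16]. Coding $(c_1,c_2,c_3)$ as $K-2$ by iterated Cantor pairing turns this problem into an $E_1$ set. ∎

**Remark.** These phenomena need both commitment and asymmetric play. If leaders took $z_2$ as given, Kakutani's theorem would give an equilibrium for every $K$. In an algebraic game, existence of a symmetric equilibrium is a semialgebraic condition on the real number $K$, so it is eventually true or eventually false.

## V. Special case 1: Almost every smooth game

In Sections V–VII we fix $z_1$, omit it from the notation, and assume $F\in C^2(\mathbb R^n,\mathbb R^n)$. By Lemma 1, every such pair $(F,D)$ comes from a game. Put
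$$L(m)=G'(m),\qquad B(m)=L(m)^\top+2C,\qquad J(m)=\operatorname{sym}F'(m)=\operatorname{sym}L(m)+C.$$

Suppose the mean prescription is $m$ and one leader changes from $p$ to $q=p+d$. By Taylor's theorem, $K$ times her gain is
$$\langle d,\,KG(m)+B(m)p\rangle+J(m)[d]+O(|d|^2/K),\tag{3}$$
with a uniform error bound.

A *mean field equilibrium* (MFE) is a point $\alpha\in\Delta$ whose support $I$ is contained in $\arg\max_aG_a(\alpha)$. It is *regular* if $I$ equals this set and $L(\alpha)_I$ is invertible.

The following definition describes how leaders can split into groups near an MFE. For a family $\Sigma$ of nonempty subsets of $I$, let $H_\Sigma=\sum_{\sigma\in\Sigma}H_\sigma$, and define $\Pi_\Sigma$ and $L_\Sigma$ accordingly.

**Definition 2.** $Y_\Sigma(\alpha,B,J)$ is the set of $v\in H_I$ for which there exist points $p_\sigma\in\Delta$ with support $\sigma$, weights $\lambda_\sigma>0$ and $\varepsilon>0$ such that, for all $\sigma\in\Sigma$:

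- **(P1)** $\sum_{\sigma'\in\Sigma}\lambda_{\sigma'}p_{\sigma'}=\alpha$.
- **(P2)** $\arg\max_{a\in I}(v+Bp_\sigma)_a=\sigma$.
- **(P3)** $\langle q-p_\sigma,v+Bp_\sigma\rangle+J[q-p_\sigma]\le-\varepsilon|q-p_\sigma|^2$ for all $q\in\mathcal P(I)$.
- **(P4)** $B_\sigma$ is invertible, and $N=\sum_{\sigma'\in\Sigma}\lambda_{\sigma'}B_{\sigma'}^{-1}\Pi_{\sigma'}$ is invertible on $H_\Sigma$.

Let $\mathbb T_I$ be the image of $H_I$ in $\mathbb R^n/\mathbb Z^n$. This torus contains $K\alpha\bmod1$ for every $K$. The *window* of a regular MFE $\alpha$ is
$$W(\alpha)=\bigcup_\Sigma\Big(H_\Sigma-L(\alpha)_I^{-1}\,Y_\Sigma\big(\alpha,B(\alpha),J(\alpha)\big)\Big)\bmod 1\ \subseteq\ \mathbb T_I .$$

By (P1) and (P2), each $Y_\Sigma$ is bounded. Each $H_\Sigma$ is spanned by integer vectors. Hence the window is the image of a bounded semialgebraic set, and its boundary in $\mathbb T_I$ has measure zero.

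**Theorem 2.** Fix $F^0\in C^2(\mathbb R^n,\mathbb R^n)$ and let $F(m)=F^0(m)+c+Em$. For Lebesgue-almost every vector $c$ and pair of matrices $E,D$, the game has finitely many MFE, all regular, and its spectrum differs from
$$\{K:\ K\alpha\bmod1\in W(\alpha)\text{ for some MFE }\alpha\}$$
by a set of density zero. The spectrum has a density. If the MFE is unique, this density is the normalized volume of its window.

*Proof.* Appendix C constructs equilibria from points of the window. Appendix D proves the converse for almost every game and applies equidistribution. ∎

## VI. Special case 2: When the leaders do not congest one another directly

We now assume $D[h]\ge0$ for all $h\in H_A$. This covers skew-symmetric $D$, and in particular $D=0$, where leaders interact only through the followers.

**Theorem 3.** Let $F$ be $C^2$ and let $D[h]\ge0$ on $H_A$.

(a) Every limit $\alpha$ of equilibrium means as $K\to\infty$ is an MFE, and $J(\alpha)$ is negative semidefinite on $H_I$, where $I=\operatorname{supp}\alpha$.

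(b) If $\alpha$ is a regular MFE and $J(\alpha)$ is negative definite on $H_I$, then for all large $K$ there is a symmetric equilibrium within $O(1/K)$ of $\alpha$.

Consequently, if every MFE is regular and has $J(\alpha)_I$ nonsingular, the spectrum is cofinite when some MFE satisfies (b), and finite otherwise.

*Proof.* (a) Lemma 4 in Appendix C shows that $\alpha$ is an MFE. Fix a small $h\in H_I$ and consider an equilibrium with mean $m$ near $\alpha$. Average (3) over all leaders and over the two deviations $q=m\pm h$. The terms containing $KG(m)$ cancel. Since $\operatorname{sym}B-J=C$, we obtain
$$J(m)[h]\le\frac1K\sum_iC[p_i-m]+O(1/K)\le O(1/K).$$
Let $K\to\infty$.

(b) On $H_I\setminus\{0\}$ we have $B[h]=J[h]+C[h]<0$, so $B_I$ is invertible. Thus (P1)–(P4) hold for $\Sigma=\{I\}$, $p_I=\alpha$ and $v=-\Pi_IB\alpha$. Since $H_\Sigma=H_I$, Lemma 5 applies along the sequence of all integers. ∎

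**Remark.** For $D=0$, the hypothesis of (b) says that $\alpha$ is a regular evolutionarily stable state of $F$ [17]. The infinite-leader recursion of [4] instead maximizes $\langle m,F(m)\rangle$, and so need not describe the limit. For $F(m)=(1-2m_1,0)$ it gives $m_1=1/4$, while equilibrium means converge to $m_1=1/2$.

## VII. Special case 3: Three actions

Let $A=\mathbb Z_3$, let $\alpha$ be interior to $\Delta$, and let $0\le s\le1$. Take $D=-2\,\mathrm{Id}$ and
$$G(m)=L(m-\alpha),\qquad (Lu)_a=-u_a+s(u_{a-1}-u_{a+1}).$$
In the game of Lemma 1, a leader then gains from followers at her own location and loses from rivals there. The parameter $s$ measures a cyclic spillover between locations.

**Theorem 4.** If $1,\alpha_0,\alpha_1$ are linearly independent over $\mathbb Q$, the spectrum of this game has density
$$\rho(s)=\frac{3(1-s)^2-(1-3s)_+^2}{2(1+3s^2)},$$
which takes every value in $[0,1]$. For $s=1/3$ and large $K$, an equilibrium exists if and only if $\sum_a\lceil K\alpha_a-\tfrac13\rceil\le K$.

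*Proof.* Since $J=\mathrm{Id}$, each payoff is strictly convex in the leader's own prescription. Equilibria are therefore pure, and only pure deviations matter. Since $\langle m-\alpha,G(m)\rangle=-|m-\alpha|^2$, the only MFE is $\alpha$. By Lemma 4, equilibria use all three actions when $K$ is large.

Let $k$ be the vector of action counts and let $u=k-K\alpha$. A move from $a$ to $b$ gains $K^{-1}\big((Lu)_b-(Lu)_a+L_{bb}-L_{ba}\big)$. So the equilibrium conditions are
$$-1-s\le y_a(u)\le1-s\quad(a\in\mathbb Z_3),\qquad y_a(u)=u_a-u_{a-1}+3su_{a+1}.\tag{4}$$
For large $K$, any integer vector $k$ with sum $K$ that satisfies (4) is positive. For $s=1/3$, (4) reduces to $u_a\ge-1/3$ for all $a$, which proves the last claim.

Measure area on $H_A$ using two coordinates. The allowed values of $y$ have area $\frac12\big(9(1-s)^2-3(1-3s)_+^2\big)$. The map $u\mapsto y$ commutes with cyclic shifts and sends $(1,-1,0)$ to $(1-3s,-2,1+3s)$. It is therefore a similarity that multiplies areas and squared lengths by $3(1+3s^2)$. Thus the polygon (4) has area $\rho(s)$.

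Suppose two interior points of the polygon differ by an integer vector $h\ne0$. Then all $|y_a(h)|<2$, so $|y(h)|^2<8$ and $|h|^2<8/3$. This forces $h=e_a-e_b$, but then $y(h)$ has an entry $\pm2$. Hence the interior embeds in the torus, and equidistribution of $K\alpha$ gives the density. ∎

**Remark.** Fix $0<s<1$ and perturb $(c,E,D)$ slightly. The MFE stays unique and interior, and $J$ stays positive definite. Only singleton supports then satisfy (P3), and the window is the image of an open polygon close to the reflection of (4). By Theorem 2, densities strictly between 0 and 1 occur on a set of parameters of positive measure.

## VIII. Conclusion

For two-period games with identical leaders and a unique mean field response, we characterized the spectra of algebraic games and described those of almost all smooth games. A large number of leaders does not guarantee an exact equilibrium, even generically. The obstruction has the same order as one leader's influence: by (3), an MFE of a smooth game is always an $O(1/K)$-equilibrium. Our examples are instances of the general model of [4]. The upper bounds in Theorem 1, and Theorems 2 and 3, are proved only for leaders who move once.

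## Appendix A. Part 1: From a set to a game

Let $S\ni1$ have the form (2). The case $s=0$ gives part (a), with payoffs independent of $z_1$. It suffices to consider $K\ge2$.

An action is a triple $a=(\beta,b,c)\in\{0,1\}^{s+r}\times\mathbb Z_3\times\{0,1\}$. Define the following linear functions of $m$:

- $(\eta,\xi)\in\mathbb R^s\times\mathbb R^r$ is the mean of $\beta$;
- $\mu_b$ is the mass of actions with second component $b$;
- $t$ is the mean of $c$.

Let $\Theta=\{0,\dots,s\}$ and $w_j=\min(s\zeta_j,1)$ for $1\le j\le s$. As $\zeta$ ranges over $\mathcal P(\Theta)$, $w$ ranges over $[0,1]^s$. With $e=\deg P$, put
$$\Psi=\big(t^eP(1/t,\eta/t,\xi/t)\big)^2+\sum_{j=1}^s\big((\eta_j-w_j)^2-t^2/4\big)_+^3,$$
$$G_{(\beta,b,c)}=M(3-2c)\,t+\Psi\cdot(\mu_{b-1}-\mu_{b+1}-2).\tag{5}$$
The first term of $\Psi$ is a polynomial. So $G$ is $C^2$ in $m$, with derivatives bounded on $\Delta$ uniformly in $w$.

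Choose an integer $M$ so large that, for each fixed $b$, the second term of (5) changes by less than $M/K$ when one leader changes her action. The Hessian of $\langle p_i,G(m)\rangle$ in $p_i$ has norm at most $M_0/K$ for some constant $M_0$. Choose an integer $M'>M_0$. Apply Lemma 1 with $D=-M'\,\mathrm{Id}$ and $F=G+M'm$.

Now (1) is strictly convex in $p_i$. Equilibria are pure, and only pure deviations matter. The term $C[p_i]/K$ is the same at all vertices, so we may use (5) as the payoff.

**Claim.** A pure profile is an equilibrium if and only if $t=1/K$ and $\Psi=0$.

*Proof.* Suppose $k$ leaders have $c=1$. If $k=0$, changing only $c$ to 1 raises the first term of (5) by $M/K$. If $k\ge2$, changing only $c$ from 1 to 0 raises it by $(2k-3)M/K$. Both deviations are profitable by the choice of $M$. So $k=1$ in equilibrium.

Suppose next that $\Psi>0$, and let $k_b=K\mu_b$. Changing only $b$ leaves $\Psi$ unchanged. The moves $b\to b+1$ and $b\to b-1$ gain, respectively,
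$$\frac\Psi K(K-1-3k_{b-1})\qquad\text{and}\qquad\frac\Psi K(3k_{b+1}-K+1).$$
In equilibrium, the first expression shows that $b-1$ is used whenever $b$ is. So all three values are used. The second then gives $3k_b\le K-1$ for every $b$, contradicting $\sum_bk_b=K$.

Conversely, let $k=1$ and $\Psi=0$. The second term of (5) is zero and is never positive. A change of $c$ lowers the first term from $M/K$ to $0$, or from $3M/K$ to $2M/K$. Other changes leave the first term fixed. So no deviation is profitable. ∎

Pure profiles with $t=1/K$ realize every $(y,x)=(K\eta,K\xi)\in[K]_0^{s+r}$. By the claim, an equilibrium exists exactly when some such pair satisfies
$$P(K,y,x)=0,\qquad |y_j-Kw_j|\le\tfrac12\quad(1\le j\le s).$$
If $K\in S$, then for any $w$ we round $Kw$ to get $y$ and choose $x$ by (2). If $K\notin S$, take a vector $y$ for which no $x$ exists. There is then no equilibrium at $w=y/K$. ∎

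## Appendix B. Part 2: From a game to a set

We use two standard facts [18]. First, quantifying over real variables preserves $\mathbb Q$-semialgebraic conditions. Second, a semialgebraic set has a finite partition into connected semialgebraic analytic manifolds, called cells. In both cases the complexity of the output is bounded in terms of that of the input. Complexity means the number of variables and the number and degrees of the defining polynomials.

The next lemma is in the spirit of the degree principle for symmetric polynomials [19].

**Lemma 2.** Let $Z\subseteq[0,1]^n$ be compact and semialgebraic. There is an integer $r$, depending only on the complexity of $Z$, such that every sum of $K$ points of $Z$ is also a sum of $K$ points of $Z$ that take at most $r$ distinct values.

*Proof.* Choose reals $\theta_1,\dots,\theta_n$ linearly independent over $\mathbb Q$, and let $f(p)=\sum_a\theta_a\log(1+p_a)$.

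We first show that no function $f-\langle\ell,\cdot\rangle$ is constant along a nonconstant analytic semialgebraic arc in $[0,1]^n$. The coordinates of such an arc extend to meromorphic functions on a compact Riemann surface. Constancy would give the identity
$$\sum_a\theta_a\frac{dp_a}{1+p_a}=\sum_a\ell_a\,dp_a$$
on that surface. The right side has no residues, so $\sum_a\theta_a\operatorname{ord}(1+p_a)=0$ at every point. All these orders vanish by the choice of $\theta$. Hence every $p_a$ is constant, a contradiction.

Since $\nabla f$ is a rational map, the critical set of $f-\langle\ell,\cdot\rangle$ on a cell is semialgebraic. It contains no arc, so it is finite. Its size is bounded in terms of the complexity of the cell, uniformly in $\ell$.

Among the tuples in $Z^K$ with the given sum, choose one that maximizes $\sum_if(p_i)$. Partition $Z$ into cells, let $M_i$ be the cell containing $p_i$, and let $V$ be the span of $\bigcup_i(M_i-M_i)$.

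Suppose the tangent spaces $T_{p_i}M_i$ do not span $V$. Choose $\ell\in V\setminus\{0\}$ orthogonal to all of them. Replace each cell by a partition into cells of the critical set of $\langle\ell,\cdot\rangle$ on it. The new cells still contain all the $p_i$, and $\langle\ell,\cdot\rangle$ is constant on each of them. So $\dim V$ drops.

After at most $n$ such steps the tangent spaces span $V$, and the number and complexity of the cells are still bounded. The sum map $\prod_iM_i\to\sum_ip_i+V$ is now a submersion at our tuple. By Lagrange's rule, there is a single $\ell$ such that each $p_i$ is critical for $f-\langle\ell,\cdot\rangle$ on $M_i$. There are boundedly many such points. ∎

We also need the usual sample point argument from cylindrical decomposition.

**Lemma 3.** Let $\varphi(z;k)$ be a $\mathbb Q$-semialgebraic condition, with $z\in\mathbb R^d$. There are an integer $j$ and finitely many $\mathbb Q$-semialgebraic maps $g_l(k^1,\dots,k^j)$ with the following property. For every nonempty finite set $Y$ of parameters and every $z$, there are $l$ and $k^1,\dots,k^j\in Y$ such that $z$ and $g_l(k^1,\dots,k^j)$ satisfy $\varphi(\cdot\,;k)$ for the same $k\in Y$.

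*Proof.* Let $d=1$. The set defined by $\varphi(\cdot\,;k)$ has boundedly many boundary points. The $i$th of them is a $\mathbb Q$-semialgebraic function of $k$, which we set to 0 when there is no such point. Take these functions, their shifts by $\pm1$, the constant 0, and the midpoints of boundary points belonging to $k^1$ and $k^2$. Their values meet every piece of the partition of $\mathbb R$ by the boundary points for $k\in Y$.

For $d>1$, write $z=(z',z_d)$ and treat $z'$ as a parameter. The case $d=1$ replaces $z_d$ by some $g_l(z',k^1,k^2)$. For each $l$, apply induction to $\varphi(z',g_l(z',k^1,k^2);k)$ with the parameter set $Y\times\{(k^1,k^2)\}$. ∎

Now fix an algebraic game. The map $\Phi$, and hence $G$, is $\mathbb Q$-semialgebraic. Let $Z(K,z_1,m)$ be the set of $p\in\Delta$ such that $Km-p\in(K-1)\Delta$ and $p$ maximizes
$$q\mapsto\langle q,G(z_1,m+(q-p)/K)\rangle+C[q]/K$$
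over $\Delta$. These sets are compact and form one $\mathbb Q$-semialgebraic family.

A profile with mean $m$ is an equilibrium exactly when all its members lie in $Z(K,z_1,m)$. By Lemma 2, there is therefore an $r$, depending only on the game, such that
$$K\in\operatorname{Spec}(z_1)\iff\exists k\in[K]_0^r\ \ \varphi(z_1;K,k).$$
Here $\varphi$ states that $\sum_ik_i=K$ and that there exist $m$ and $p_1,\dots,p_r\in Z(K,z_1,m)$ with $\sum_ik_ip_i=Km$. This condition is $\mathbb Q$-semialgebraic. By Section III-B, $\operatorname{Spec}(z_1)\in E_1$ for rational $z_1$.

Declare $\varphi$ true when $z_1\notin\mathcal P(X)$, and apply Lemma 3 with $Y=\{K\}\times[K]_0^r$. Then $K\in\operatorname{Spec}_{\rm ME}$ if and only if
$$\forall k^1,\dots,k^j\in[K]_0^r\quad\bigwedge_l\ \exists k\in[K]_0^r\quad\varphi\big(g_l(K,k^1,\dots,k^j);K,k\big).$$
The finitely many existential blocks merge into one, so $\operatorname{Spec}_{\rm ME}\in U_2$. ∎

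## Appendix C. Lemmas for many leaders

By (3), every equilibrium with mean $m$ satisfies the first-order condition
$$\operatorname{supp}p_i\subseteq\arg\max_a\big(KG(m)+B(m)p_i\big)_a.\tag{6}$$

If $B_\sigma$ is invertible, there is exactly one vector $p$ supported in $\sigma$, with sum 1, for which $g+Bp$ is constant on $\sigma$. For any $a\in\sigma$ it is given by
$$\hat p_\sigma(g,B)=e_a-B_\sigma^{-1}\Pi_\sigma(g+Be_a).\tag{7}$$
This is a rational function over $\mathbb Q$, and it does not involve $g_b$ for $b\notin\sigma$.

**Lemma 4.** Suppose equilibrium means $m_K$ converge to $\alpha$ along a sequence $K\to\infty$. Then $\alpha$ is an MFE. If $\alpha$ is regular with support $I$, then eventually all prescriptions are supported in $I$, and $K(m_K-\alpha)$ is bounded.

*Proof.* By (6), every used action $a$ satisfies $G_a(m_K)\ge\max_bG_b(m_K)-O(1/K)$. This proves the first two assertions and gives $\Pi_IG(m_K)=O(1/K)$. The last assertion follows from $\Pi_IG(m_K)=L(\alpha)_I(m_K-\alpha)+o(|m_K-\alpha|)$. ∎

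**Lemma 5.** Let $\alpha$ be a regular MFE with support $I$, and evaluate $L,B,J$ at $\alpha$. Suppose that $v\in Y_\Sigma(\alpha,B,J)$ and that $L_\Sigma$ is invertible. Put $u=L_I^{-1}v$. If
$$\operatorname{dist}(K\alpha+u,\ \mathbb Z^n+H_\Sigma)\to0$$
along a sequence $K\to\infty$, then for all large $K$ in that sequence there is an equilibrium with mean $\alpha+O(1/K)$ and one prescription for each $\sigma\in\Sigma$.

*Proof.* *Step 1: group sizes.* Let $I_1,I_2,\dots$ be the connected components of the hypergraph $(I,\Sigma)$. Then $H_\Sigma$ consists of the vectors supported in $I$ whose sum on each component is zero. By hypothesis, there are integers
$$n_l=\sum_{a\in I_l}(K\alpha_a+u_a)+o(1),$$
and they sum to $K$ for large $K$. By (P1), $\sum_{\sigma\subseteq I_l}\lambda_\sigma=\sum_{a\in I_l}\alpha_a$. So we can choose positive integers $k_\sigma=K\lambda_\sigma+O(1)$ with $\sum_{\sigma\subseteq I_l}k_\sigma=n_l$.

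*Step 2: consistency.* For $h$ in the unit ball of $H_I$, put
$$m_h=\alpha+\frac{u+h}K,\qquad p^K_\sigma(h)=\hat p_\sigma\big(KG(m_h),B(m_h)\big),\qquad R_K(h)=\sum_\sigma k_\sigma p_\sigma^K(h)-Km_h .$$
Then $R_K(h)\in H_I$. Uniformly in $h$, we have $\Pi_IKG(m_h)\to v+L_Ih$, and therefore $p^K_\sigma(h)\to p_\sigma-B_\sigma^{-1}\Pi_\sigma Lh$. The sum of $R_K(h)$ over $I_l$ tends to the sum of $-h$ over $I_l$. Hence, uniformly,
$$K^{-1}\Pi_\Sigma R_K(h)+(\Pi_I-\Pi_\Sigma)R_K(h)\ \longrightarrow\ -NLh-(\Pi_I-\Pi_\Sigma)h.$$

The limit is an invertible linear map of $H_I$. Indeed, a vector in its kernel lies in $H_\Sigma$ and satisfies $NL_\Sigma h=0$, so it is zero by (P4). Brouwer's theorem now gives $h_K\to0$ with $R_K(h_K)=0$.

Let $k_\sigma$ leaders use $p_\sigma^K=p^K_\sigma(h_K)$. For large $K$ this is a probability vector with support $\sigma$, and the profile has mean $m=m_{h_K}$.

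*Step 3: optimality.* Fix $\sigma$. Let $w_K$ be $KG(m)+B(m)p_\sigma^K$ minus its common value on $\sigma$. Its coordinates in $I\setminus\sigma$ have negative limits by (P2). Its coordinates outside $I$ tend to $-\infty$ by regularity.

Suppose that $q_K=p_\sigma^K+d_K$ is a profitable deviation along a subsequence. By (3),
$$0<\sum_{a\notin\sigma}q_{K,a}w_{K,a}+J(m)[d_K]+O(|d_K|^2/K).\tag{8}$$
Any limit point of $q_K$ must be supported in $I$, and by (P3) it must equal $p_\sigma$. Thus $d_K\to0$.

By (8), the mass of $q_K$ outside $\sigma$ is $O(|d_K|^2)$. So any limit point $d$ of $d_K/|d_K|$ is a unit vector in $H_\sigma$, and (8) gives $J[d]\ge0$. But (P3), applied to $p_\sigma+td$ for small $t$, gives $J[d]\le-\varepsilon$. This is a contradiction. ∎

## Appendix D. Proof of Theorem 2

Let $\nu=n+n^2+n(n+1)/2$ be the number of entries of $(G(m),L(m),C)$, counting the symmetric matrix $C$ by its upper triangle.

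**Lemma 6.** For almost every $(c,E,D)$ and every $m\in\Delta$, the field generated by the entries of $(m,G(m),L(m),C)$ has transcendence degree at least $\nu$ over $\mathbb Q$.

*Proof.* Put $E'=E+D$. The triple $(c,E',C)\in\mathbb R^\nu$ is the image of $(m,G(m),L(m),C)$ under the fixed $C^1$ map given by
$$E'=L-(F^0)'(m),\qquad c=G-F^0(m)-E'm.$$
A point of transcendence degree less than $\nu$ lies on an algebraic set over $\mathbb Q$ of dimension less than $\nu$. There are countably many such sets, and each has a null image. Finally, $(c,E,D)\mapsto(c,E',C)$ is a linear surjection, so preimages of null sets are null. ∎

Fix such parameters, and let $\alpha$ be an MFE with support $I$. The field at $\alpha$ is generated by:

- $|I|-1$ coordinates of $\alpha$;
- the common value of $G_a(\alpha)$ on $I$, and the $n-|I|$ other values;
- the entries of $L(\alpha)$ and $C$.

These are exactly $\nu$ numbers, so they are algebraically independent. This has three consequences.

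1. The MFE $\alpha$ is regular, and every $L_\Sigma$ and $B_\sigma$ is invertible at $\alpha$. Regular MFE are isolated and the set of MFE is compact, so there are finitely many.
2. The multiples of $\alpha$ are dense in $\mathbb T_I$, by Kronecker's theorem.
3. The free coordinates of $\omega=(\alpha,B(\alpha),J(\alpha))$ are algebraically independent, because $(L,C)\mapsto(B,J)$ is an invertible linear map over $\mathbb Q$.

**Lemma 7.** For these parameters, suppose that equilibrium means $m_K\to\alpha$ and that $K\alpha\bmod1\to\theta$ along a sequence $K\to\infty$. Then $\theta\in\overline{W(\alpha)}$.

*Proof.* By Lemma 4, we may pass to a subsequence on which $u_K=K(m_K-\alpha)\to u\in H_I$ and the family $\Sigma$ of the leaders' supports is constant. For large $K$, every $B(m_K)_\sigma$ is invertible. By (6), all $k_\sigma$ leaders with support $\sigma$ then use
$$p_\sigma=\hat p_\sigma\big(KG(m_K),B(m_K)\big).$$
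So $m_K=\sum_\sigma(k_\sigma/K)p_\sigma$ lies in the field generated by $G(m_K)$, $L(m_K)$ and $C$. By Lemma 6, these $\nu$ entries are algebraically independent.

Put
$$v_K=\Pi_IKG(m_K),\qquad\omega_K=\big(m_K,\ B(m_K),\ J(m_K)-K^{-1/2}\mathrm{Id}\big).$$
We check that $v_K\in Y_\Sigma(\omega_K)$ for large $K$, with $\lambda_\sigma=k_\sigma/K$.

- (P1) is immediate.
- (P2) follows from (6) once ties are excluded. By (7), a tie with $a\notin\sigma$ would express $G_a(m_K)$ rationally in the other entries, contradicting their independence.
- (P3) follows from (3), since $K^{-1/2}$ dominates the error $O(1/K)$.
- For (P4), the determinant of $N$ on $H_\Sigma$ is a rational function of $B$ over $\mathbb Q$. It is nonzero at $B=\mathrm{Id}$, where $N$ is positive definite on $H_\Sigma$. By independence it is nonzero at $B(m_K)$.

We have $\omega_K\to\omega$ and $v_K\to v=L(\alpha)_Iu$. Let $O$ be a rational open box containing $v$. The set $\{\omega':Y_\Sigma(\omega')\cap O\ne\emptyset\}$ is $\mathbb Q$-semialgebraic and contains $\omega_K$ for large $K$. No nonzero rational polynomial in the free coordinates vanishes at $\omega$, so membership in this set is constant near $\omega$. Hence it contains $\omega$. Since $O$ was arbitrary, $v\in\overline{Y_\Sigma(\omega)}$.

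Finally, $K\alpha+u_K=\sum_\sigma k_\sigma p_\sigma\in\mathbb Z^n+H_\Sigma$, and this set is closed. Thus $\theta\in H_\Sigma-u\bmod1$, which lies in $\overline{W(\alpha)}$. ∎

Let $\alpha^1,\dots,\alpha^r$ be the MFE, with supports $I^j$ and windows $W_j$. Let $\vartheta_K=(K\alpha^j\bmod1)_j$. In $\prod_j\mathbb T_{I^j}$, define
$$\mathcal W=\{\theta:\theta_j\in W_j\text{ for some }j\},\qquad\mathcal B=\{\theta:\theta_j\in\partial W_j\text{ for some }j\}.$$
Call $K$ exceptional if exactly one of the statements $K\in\operatorname{Spec}$ and $\vartheta_K\in\mathcal W$ holds.

Suppose $\vartheta_K\to\theta\notin\mathcal B$ along a sequence $K\to\infty$. If some $\theta_j$ is interior to $W_j$, both statements eventually hold, by Lemma 5. Otherwise every $\theta_j$ lies outside $\overline{W_j}$, and both eventually fail, by Lemmas 4 and 7. So, for exceptional $K$, the points $\vartheta_K$ accumulate only on $\mathcal B$.

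By Weyl's theorem [20], $(\vartheta_K)$ is equidistributed for Haar measure in the closed subgroup $\Gamma$ generated by $\vartheta_1$. This group projects onto each factor, so the closed set $\mathcal B\cap\Gamma$ is null. It has neighborhoods of arbitrarily small measure, and hence the exceptional integers have density zero.

The boundary of $\mathcal W\cap\Gamma$ in $\Gamma$ lies in $\mathcal B$. The spectrum therefore has density equal to the Haar measure of $\mathcal W\cap\Gamma$. For $r=1$, this is the normalized volume of $W_1$. ∎

## References

[1] M. Huang, R. P. Malhamé and P. E. Caines, "Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle," *Commun. Inf. Syst.*, vol. 6, 2006.

[2] J.-M. Lasry and P.-L. Lions, "Mean field games," *Jpn. J. Math.*, vol. 2, 2007.

[3] B. von Stengel and S. Zamir, "Leadership games with convex strategy sets," *Games Econ. Behav.*, vol. 69, 2010.

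[4] D. Vasal, "Master equation of discrete-time Stackelberg mean field games with multiple leaders," arXiv:2209.03186, 2022.

[5] D. Vasal and R. Berry, "Master equation for discrete-time Stackelberg mean field games with single leader," arXiv:2201.05959, 2022.

[6] N. D. Jones and A. L. Selman, "Turing machines and the spectra of first-order formulas," *J. Symb. Logic*, vol. 39, 1974.

[7] H. D. Sherali, "A multiple leader Stackelberg model and analysis," *Oper. Res.*, vol. 32, 1984.

[8] V. DeMiguel and H. Xu, "A stochastic multiple-leader Stackelberg model: analysis, computation, and application," *Oper. Res.*, vol. 57, 2009.

[9] A. A. Kulkarni and U. V. Shanbhag, "An existence result for hierarchical Stackelberg v/s Stackelberg games," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[10] J.-S. Pang and M. Fukushima, "Quasi-variational inequalities, generalized Nash equilibria, and multi-leader-follower games," *Comput. Manag. Sci.*, vol. 2, 2005.

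[11] C. T. Ryan, A. X. Jiang and K. Leyton-Brown, "Computing pure strategy Nash equilibria in compact symmetric games," in *Proc. ACM EC*, 2010.

[12] G. Carmona and K. Podczeck, "Strict pure strategy Nash equilibria in large finite-player games," *Theor. Econ.*, vol. 16, 2021.

[13] W. Novshek and H. Sonnenschein, "Cournot and Walras equilibrium," *J. Econ. Theory*, vol. 19, 1978.

[14] G. Wilmers, "Bounded existential induction," *J. Symb. Logic*, vol. 50, 1985.

[15] Yu. V. Matiyasevich, *Hilbert's Tenth Problem*. MIT Press, 1993.

[16] K. Manders and L. Adleman, "NP-complete decision problems for binary quadratics," *J. Comput. Syst. Sci.*, vol. 16, 1978.

[17] P. D. Taylor and L. B. Jonker, "Evolutionarily stable strategies and game dynamics," *Math. Biosci.*, vol. 40, 1978.

[18] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[19] V. Timofte, "On the positivity of symmetric polynomial functions. Part I: General results," *J. Math. Anal. Appl.*, vol. 284, 2003.

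[20] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences*. Wiley, 1974.
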